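\documentclass[10pt,a4paper]{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dllite}{\emph{DL-Lite}}
\newcommand{\horn}{\ensuremath{\text{\emph{DL-Lite}}_{horn}^{\mathcal{H}}}}
\newcommand{\core}{\ensuremath{\text{\emph{DL-Lite}}_{core}^{\mathcal{H}}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\OI}{\mathcal{O}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\dsubs}{\mathrel{\ooalign{\raisebox{0.45ex}{$\sqsubset$}\cr\raisebox{-0.7ex}{$\sim$}\cr}}}
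\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\cass}[2]{#1{:}#2}
\newcommand{\rass}[3]{(#1,#2){:}#3}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\DB}{\mathtt{DB}}
\newcommand{\ans}{\mathit{ans}_{RC}}
\newcommand{\qa}{q^{\mathrm{anc}}}
\newcommand{\qd}{q^{\mathrm{det}}}
\newcommand{\Stu}{\mathit{Stu}}
\newcommand{\Tax}{\mathit{Tax}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\tut}{\mathit{tutors}}
\newcommand{\overview}[1]{\noindent\fbox{\begin{minipage}{0.975\textwidth}\textsc{Overview:} #1\end{minipage}}\medskip}

\title{\Large\bfseries A Short Proof of Tractable Reasoning and Query Rewriting for Defeasible \dllite\ under Rational Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational Closure (RC) lets a Description Logic express inclusions that admit exceptions. Casini and Straccia recently studied it for \core\ and \horn. Their main result is that unions of conjunctive queries over satisfiable knowledge bases are first-order rewritable, and that answering them is in $\mathsf{AC}^0$ for data complexity, polynomial for a fixed query, and $\mathsf{NP}$-complete for combined complexity. We give a short, self-contained proof under the same semantics, for both languages at once. It rests on two lemmas about propositional Horn clauses, which also yield the unique extension property and polynomial-time satisfiability, subsumption and instance checking. The proof covers queries with a component that contains no answer variable or individual, on which the original rewriting is incomplete.
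\end{abstract}

\section{Introduction}

\emph{Rational Closure} (RC) \cite{LM92,Pearl90} draws conclusions from rules with exceptions by taking every object to be as typical as the available knowledge permits. In \emph{Description Logics} (DLs) this principle is delicate when it is applied to data. Making one individual typical may force another to be exceptional, so a \emph{Knowledge Base} (KB) can have several incomparable minimal readings \cite{CS10,GGOP15}.

The \dllite\ languages \cite{ACKZ09,CDLLR07} are designed so that a \emph{Conjunctive Query} (CQ), or a union of CQs (UCQ), can be answered by rewriting it and passing it to a database. Casini and Straccia \cite{CS26} found that this remains possible when \core\ and \horn\ are extended with defeasible inclusions under RC. Their argument uses closure calculi for negative inclusions, two translations of defeasible inclusions into classical ones, the correctness of an RC algorithm for $\mathcal{ALC}$, a merging construction for models, and an induction that matches rewriting steps with chase steps.

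We reach their result without these tools. We read basic concepts as propositional variables and axioms as Horn clauses, and compute clause sets $H_0\supseteq H_1\supseteq\cdots$. Lemma~\ref{lem:lower} says that in every ranked model an object of height $i$ satisfies $H_i$. This bounds from below the height of each individual, and also the set of concepts it belongs to at that height. Lemma~\ref{lem:model} gives one model that attains all these bounds together. The results are then read off this model.

Specifically, we prove the following for defeasible \horn, and so for its fragment \core, with the syntax and semantics of \cite{CS26}:
\begin{enumerate}
\item a satisfiable KB has a model in which all individuals have their least possible height, which is the \emph{unique extension property} (Proposition~\ref{prop:unique});
\item over satisfiable KBs, every UCQ can be rewritten, independently of the data, into a UCQ over the data and a table of ranks, and into a first-order query over the data alone (Theorem~\ref{thm:rew});
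\item satisfiability, subsumption and instance checking are in $\mathsf{P}$, and UCQ answering over satisfiable KBs is in $\mathsf{AC}^0$ for data complexity, in $\mathsf{P}$ for a fixed query, and $\mathsf{NP}$-complete for combined complexity (Theorem~\ref{thm:main}).
\end{enumerate}
These statements come from \cite{CS26}, and our contribution is the proof. Our procedures replace those of \cite{CS26}, whose pseudo-code we do not verify. For the rewriting a change is necessary, since the original one misses some answers (Remark~\ref{rem:gap}).

Section~\ref{sec:back} fixes notation. Section~\ref{sec:def} presents the semantics and the two lemmas. Sections~\ref{sec:qa} and~\ref{sec:cx} treat query answering and complexity. Section~\ref{sec:rel} credits the ideas we use, and Section~\ref{sec:concl} concludes. The appendixes contain all proofs.

\section{Background}\label{sec:back}

\overview{We recall the two \dllite\ languages and forward chaining for Horn clauses.}

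\subsection{\dllite\ languages}

Fix finite sets of concept names $A$ and role names $P$, and a finite set $\N$ of individuals. A \emph{role} $R$ is $P$ or $P^-$, with $(P^-)^-=P$. A \emph{basic concept} $B$ is $A$ or $\exists R$. The letters $X,Y$ denote sets of basic concepts, read as conjunctions.

A \horn\ \emph{TBox} $\T$ is a finite set of inclusions $X\subs B$, $X\subs\neg B$ and $R\subs S$, where $X\neq\emptyset$ and $R,S$ are roles. In \core\ each $X$ is a singleton. We write $\subs^*$ for the reflexive and transitive closure of $\{(R,S),(R^-,S^-)\mid R\subs S\in\T\}$.

An \emph{ABox} $\A$ is a finite set of assertions $\cass{a}{A}$ and $\rass{a}{b}{P}$, the latter also written $\rass{b}{a}{P^-}$. Its individuals form the set $\N_\A$. For $a\in\N$, the basic concepts asserted of $a$ are
\[
s(a)=\{A\mid \cass{a}{A}\in\A\}\cup\{\exists R\mid \rass{a}{b}{R}\in\A\text{ for some }b\}.
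\]

Interpretations and models are the usual ones: $P^-$ is the converse of $P$, $\exists R$ is the domain of $R$, and distinct individuals denote distinct objects. The \emph{type} of an object $x$ in an interpretation $\I$ is $\tp(x)=\{B\mid x\in B^\I\}$. We call $x$ an \emph{instance} of $X$ if $X\subseteq\tp(x)$.

\subsection{Horn clauses}

A \emph{clause} has the form $X\to B$ or $X\to\bot$, with $X\neq\emptyset$. A set $Y$ \emph{satisfies} the first if $X\subseteq Y$ implies $B\in Y$, and the second if $X\not\subseteq Y$. Thus $\emptyset$ satisfies every clause. A set $X$ is \emph{consistent} with a set $H$ of clauses if some $Y\supseteq X$ satisfies $H$.

The \emph{closure} of $X$ under $H$ is the least superset of $X$ satisfying those clauses of $H$ whose head is not $\bot$. It is monotone in $X$, and forward chaining computes it in polynomial time. The set $X$ is consistent with $H$ iff its closure satisfies $H$.

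The \emph{clauses of $\T$} are $X\to B$ for $X\subs B\in\T$, $X\cup\{B\}\to\bot$ for $X\subs\neg B\in\T$, and $\{\exists R\}\to\exists S$ for $R\subs^*S$. Every type in a model of $\T$ satisfies them.

\section{Defeasible \dllite}\label{sec:def}

\overview{After recalling the semantics, we bound heights and types from below (Lemma~\ref{lem:lower}) and attain the bounds (Lemma~\ref{lem:model}). Satisfiability, the unique extension property and subsumption follow.}

\subsection{Semantics of Rational Closure}

We use the definitions of \cite{CS26}. A \emph{defeasible inclusion} (DI) has the form $X\dsubs A$ with $X\neq\emptyset$, where again $X$ is a singleton in \core. A KB is a triple $\KB=\tuple{\T,\D,\A}$, with $\D$ a finite set of DIs.

A \emph{ranked interpretation} is an interpretation with a \emph{height} function $h$ from its domain onto an initial segment of $\mathbb{N}$, possibly all of $\mathbb{N}$. It satisfies $X\dsubs A$ if all lowest instances of $X$ belong to $A$. The KB $\KB$ is \emph{satisfiable} if it has a ranked model. In that case $h_\KB(a)$ is the least height of $a$ in such a model.

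\begin{definition}[Big ranked model \cite{Britz21}]
Fix a countably infinite set $\Delta$. The \emph{big ranked model} $\OI$ is the disjoint union of all ranked models of $\tuple{\T,\D}$ with domain $\Delta$, which we call its \emph{summands}. Objects keep their heights, and individuals are left uninterpreted. A strict or defeasible inclusion is \emph{in the RC} of $\tuple{\T,\D}$ if $\OI$ satisfies it.
\end{definition}

This is the characterisation of RC that \cite{CS26} adopts from \cite[Theorem~4]{Britz21}. An object has the same type in $\OI$ as in its summand, and a lowest instance of $X$ in $\OI$ is lowest in its summand. Hence $\OI$ is a ranked model of $\tuple{\T,\D}$.

\begin{definition}[Minimal models \cite{CS26}]
Let $\mathfrak{O}^\KB$ be the set of models of $\KB$ obtained by interpreting the individuals in $\OI$. A member of $\mathfrak{O}^\KB$ is a \emph{minimal model} if no other member places every individual at most as high and some individual strictly lower. \emph{Instance checking} asks whether an assertion holds in all minimal models.
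\end{definition}

\subsection{The Ranking Procedure}

Let $m=|\D|$, and read each DI $X\dsubs A$ also as the clause $X\to A$.

\medskip
\noindent\textbf{Procedure} $\mathtt{Ranking}(\T,\D)$
\begin{enumerate}
\item Let $H$ be the set of clauses of $\T$.
\item Let $\E_0=\D$ and $\E_{i+1}=\{X\dsubs A\in\E_i\mid X\text{ is inconsistent with }H\cup\E_i\}$.
\item If some $\{\exists R\}$ is inconsistent with $H\cup\E_m$ and the clause $\{\exists R^-\}\to\bot$ is not in $H$, add this clause to $H$ and return to step~2. Otherwise stop.
\end{enumerate}

The sequence in step~2 decreases until two consecutive terms agree, and is constant afterwards. So $\E_i=\E_m$ for $i\geq m$, and only $\E_0,\dots,\E_m$ are computed. Step~3 adds at most one clause per role. The procedure therefore runs in polynomial time.

With the final values of $H$ and $\E_i$, let $H_i=H\cup\E_i$, and let $\cl_i(X)$ be the closure of $X$ under $H_i$. The \emph{rank} of $X$ is
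\[
\rk(X)=\min\{i\mid X\text{ is consistent with }H_i\}\in\{0,\dots,m,\infty\},
\]
where $\min\emptyset=\infty$. If the rank is finite, we put $\tau(X)=\cl_{\rk(X)}(X)$.

\begin{lemma}\label{lem:lower}
In every ranked model of $\tuple{\T,\D}$, the type of an object of height at most $i$ satisfies $H_i$. Consequently, every type satisfies $H_m$, every instance $x$ of $X$ has $h(x)\geq\rk(X)$, and $\tau(X)\subseteq\tp(x)$ when equality holds.
\end{lemma}

\begin{example}\label{ex:run}
In a variant of a familiar example, students are usually exempt from tax, whereas tutors are students who are usually taxed:
\[
\T=\{\exists\tut\subs\Stu,\ \Tax\subs\neg\Ex\},\qquad
\D=\{\Stu\dsubs\Ex,\ \exists\tut\dsubs\Tax\}.
\]
Here $\E_1=\{\exists\tut\dsubs\Tax\}$, $\E_2=\emptyset$, and step~3 adds nothing. The set $\{\Stu\}$ has rank $0$, with $\tau(\{\Stu\})=\{\Stu,\Ex\}$. The set $\{\exists\tut\}$ has rank $1$, with $\tau(\{\exists\tut\})=\{\exists\tut,\Stu,\Tax\}$.\qed
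\end{example}

\subsection{A Ranked Canonical Model}

\begin{definition}\label{def:U}
Suppose that $\rk(s(a))<\infty$ for all $a\in\N$. The objects $w$ of the ranked interpretation $\U$, with their heights and their \emph{labels} $\ell(w)$, are generated as follows.
\begin{center}
\begin{tabular}{lll}
object & height & label\\\hline
each individual $a\in\N$ & $\rk(s(a))$ & $\tau(s(a))$\\
a \emph{witness} $(Y,i)$, for $i\in\mathbb{N}$ and $Y$ satisfying $H_i$ & $i$ & $Y$\\
the word $wR$, for an object $w$ and $\exists R\in\ell(w)$ & $m$ & $\cl_m(\{\exists R^-\})$
\end{tabular}
\end{center}
An \emph{$R$-link} is a pair of objects of one of the forms
\[
(w,wR),\qquad (wR^-,w),\qquad (a,b)\text{ with }\rass{a}{b}{R}\in\A .
\]
We set $a^\U=a$ and $A^\U=\{w\mid A\in\ell(w)\}$. For a role $S$, we let $S^\U$ consist of all $R$-links with $R\subs^*S$. This respects inverses, since the $R^-$-links are the reversed $R$-links.
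\end{definition}

\begin{lemma}\label{lem:model}
If $\rk(s(a))<\infty$ for all $a\in\N$, then $\U$ is a countably infinite ranked model of $\KB$ in which $\tp(w)=\ell(w)$ for every object $w$.
\end{lemma}

Being countably infinite, $\U$ is a summand of $\OI$ up to a renaming of its objects. Interpreting the individuals in this summand gives a member $\OI_\U$ of $\mathfrak{O}^\KB$.

\subsection{Rational Closure with and without ABox}

The two lemmas determine the minimal models.

\begin{proposition}[Unique extension]\label{prop:unique}
$\KB$ is satisfiable iff $\rk(s(a))<\infty$ for all $a\in\N$. In that case $h_\KB(a)=\rk(s(a))$, the minimal models are the members of $\mathfrak{O}^\KB$ in which every $a$ has height $h_\KB(a)$, and $\OI_\U$ is one of them.
\end{proposition}

They also determine which inclusions are in the RC.

\begin{proposition}[Subsumption]\label{prop:subs}
The big ranked model satisfies
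\begin{enumerate}
\item $X\dsubs A$ iff $\rk(X)=\infty$ or $A\in\tau(X)$;
\item $X\subs B$ iff $\rk(X)=\infty$ or $B\in\cl_m(X)$;
\item $X\subs\neg B$ iff $\rk(X\cup\{B\})=\infty$;
\item $R\subs S$ iff $\rk(\{\exists R\})=\infty$ or $R\subs^*S$.
\end{enumerate}
\end{proposition}

\begin{remark}
If basic concepts are renamed as concept names, each clause set used above is a classical TBox without roles. It is in \core\ whenever the input is. So a classical reasoner for the language of the input can perform all consistency and closure tests.
\end{remark}

\section{Query Answering under RC}\label{sec:qa}

\overview{A query splits into a part that is matched near the individuals of $\U$ and a part that does not depend on the data. Listing the possible matches gives the rewriting.}

\noindent Throughout this section $\KB$ is satisfiable. A CQ has the form $q(\mathbf{x})\leftarrow\exists\mathbf{y}.\varphi$, where $\varphi$ is a conjunction of atoms $A(z)$ and $P(z,z')$. Its \emph{terms} are answer variables from $\mathbf{x}$, variables from $\mathbf{y}$, and individuals from $\N_\A$. A \emph{match} is an assignment to $\mathbf{y}$ that makes all atoms true. The set $\ans(\KB,q)$ consists of the tuples $\mathbf{a}$ over $\N_\A$ such that $q(\mathbf{a})$ has a match in every minimal model. As in \cite{CS26}, the answer set of a UCQ is the union of those of its CQs.

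View $\varphi$ as an undirected graph on its terms. The connected components that contain an answer variable or an individual form the \emph{anchored part} $\qa$. The others form the \emph{detached part} $\qd$. Reading $\qd$ as an ABox whose individuals are its variables defines a set $s(y)$ for each of them. We call $\qd$ \emph{realisable} if all these sets have finite rank. This condition does not involve $\A$.

Let $k=|\mathbf{y}|$, and let $\U_k$ be the restriction of $\U$ to the objects $aR_1\cdots R_j$ with $a\in\N_\A$ and $0\leq j\leq k$.

\begin{proposition}\label{prop:match}
For a satisfiable $\KB$, a CQ $q$ and a tuple $\mathbf{a}$ over $\N_\A$, we have $\mathbf{a}\in\ans(\KB,q)$ iff $\qd$ is realisable and $\qa(\mathbf{a})$ has a match in $\U_k$.
\end{proposition}

Let $\DB(\A)$ be the database with domain $\N_\A$ whose facts are the assertions of $\A$. Let $\DB(\A,h_\KB)$ extend it with the table of ranks, which we split into unary relations $\mathit{rank}_i=\{a\in\N_\A\mid h_\KB(a)=i\}$ for $0\leq i\leq m$.

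\begin{theorem}[Rewriting]\label{thm:rew}
From a defeasible \horn\ pair $\tuple{\T,\D}$ and a UCQ $q$ one can compute a UCQ $q'$, possibly with equalities, and a first-order query $q''$ with the following property. For every $\A$ such that $\KB=\tuple{\T,\D,\A}$ is satisfiable, $\ans(\KB,q)$ is the result of evaluating $q'$ over $\DB(\A,h_\KB)$, and also of evaluating $q''$ over $\DB(\A)$.
\end{theorem}

Alternatively, one can complete the data and call an unmodified classical query engine. Let $\A^*=\A\cup\{\cass{a}{A}\mid a\in\N_\A,\ A\in\tau(s(a))\}$.

\begin{corollary}\label{cor:plug}
Let $\KB$ be satisfiable and let $q$ be a CQ. If $\qd$ is realisable, then $\ans(\KB,q)$ is the set of classical certain answers to $\qa$ over $\tuple{\T,\A^*}$. Otherwise it is empty.
\end{corollary}

\begin{remark}\label{rem:gap}
Add $\A=\{\rass{a}{b}{\tut}\}$ to Example~\ref{ex:run}, and consider $q()\leftarrow\exists y.\Ex(y)$. Every ranked model contains a student, namely $a$. So it contains a lowest student, who is exempt, and $q$ is entailed. The procedure $\mathtt{DefQueryRef}$ of \cite{CS26} produces only the bodies $\Ex(y)$ and $\Stu(y^0)$, where $y^0$ ranges over the individuals of rank $0$. Both fail in the database. The cause is that the interpretation built from the chase in \cite{CS26} has no instance of $\Ex$, and so violates $\Stu\dsubs\Ex$. Thus Propositions~25, 27 and~29 of \cite{CS26} do not hold as stated. The labelled witnesses of Definition~\ref{def:U} and the realisability test take care of this case.
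\end{remark}

\section{Computational Complexity}\label{sec:cx}

\overview{The rewriting gives the data complexity. It may be exponentially large, so the other upper bounds come directly from Propositions~\ref{prop:unique}--\ref{prop:match}.}

\noindent For \emph{combined complexity}, the input comprises the vocabulary, the KB, the query and the candidate answer. For \emph{data complexity}, we fix $\T$, $\D$, the query, and the concept and role names.

\begin{theorem}\label{thm:main}
The following hold for defeasible \core\ and \horn\ under RC.
\begin{enumerate}
\item KB satisfiability, membership of an inclusion in the RC, and instance checking are in $\mathsf{P}$ for combined complexity.
\item Answering UCQs over satisfiable KBs is in $\mathsf{AC}^0$ for data complexity. For a fixed query, it is in $\mathsf{P}$ in the joint size of $\T$, $\D$ and $\A$. It is $\mathsf{NP}$-complete for combined complexity.
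\end{enumerate}
\end{theorem}

The proof uses two external results, which are the only ones needed in this paper. Evaluating a fixed first-order query over a finite database is in $\mathsf{AC}^0$ \cite{AHV95}. Graph $3$-colourability is $\mathsf{NP}$-hard \cite{GJ79}; it stays so for connected graphs, since joining components by bridges does not affect it.

\section{Related Work}\label{sec:rel}

The closest work is that of Casini and Straccia \cite{CS26}, and we know of no other proof of their result. Besides the statements, we owe to them the table of individual ranks and the idea of placing anonymous successors so high that no DI applies to them. They also use one unlabelled witness per layer to avoid empty layers. The main difference lies in the order of the argument. They establish the ranking, the unique extension property and the computation of individual ranks by separate arguments, and then build a chase. Here the single model $\U$ proves all three and serves for query answering as well.

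Step~2 of $\mathtt{Ranking}$ is the propositional ranking of Lehmann and Magidor \cite{LM92} and Pearl \cite{Pearl90}, and the induction in Lemma~\ref{lem:lower} is the usual argument for its minimality. Its tractability on Horn clauses is well known; see \cite{EL00}. For DLs, the procedures of \cite{Britz21,CSM19} repeat the ranking after moving DIs of infinite rank into the TBox. Our step~3 is a version of that loop which records only empty roles.

Models with an object for every consistent type, and the minimisation of the ranks of individuals in them, are central to the semantics of Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP15}. The typicality models of Pensel and Turhan \cite{PT18} for $\mathcal{EL}_\bot$ contain representatives of a concept at several levels of typicality. Our witnesses play a similar part.

On the classical side, Artale, Calvanese, Kontchakov and Zakharyaschev \cite{ACKZ09} treat basic concepts as unary predicates, subject to the condition that $\exists R$ is empty iff $\exists R^-$ is. Canonical models made of words are standard \cite{CDLLR07,KLTWZ10}. Rewriting a query by listing the anonymous positions of its variables is also a known method; compare \cite[Theorem~7.1]{ACKZ09}.

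\section{Conclusion and Future Work}\label{sec:concl}

\paragraph{Contribution} We have derived the unique extension property, the rewritability of UCQs and the complexity bounds for defeasible \core\ and \horn\ from one induction on heights and one model. The same model settles queries with a detached part.

\paragraph{Future Work} Like \cite{CS26}, we have left out negative role inclusions and reflexive and irreflexive roles, which OWL~2~QL allows. It would be useful to extend the argument to them, and to find rewritings small enough for practical use.

\appendix

\section{Proofs of Section~\ref{sec:def}: Defeasible \dllite}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a ranked model. Consider a pass through step~2 at whose start all types satisfy $H$, as they do in the first pass. We show by induction on $i$ that the types of objects of height at most $i$ satisfy $H\cup\E_i$.

Let $X\dsubs A\in\E_i$, and let $x$ be an instance of $X$ with $h(x)\leq i$. No instance of $X$ has height below $i$. This is trivial for $i=0$. For $i>0$ it follows from the induction hypothesis, since $X$ is inconsistent with $H\cup\E_{i-1}$. So $x$ is a lowest instance of $X$, and $A\in\tp(x)$. This completes the induction.

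As $\E_m\subseteq\E_i$ for every $i$, all types satisfy $H\cup\E_m$. If step~3 applies to $R$, then $R$ is therefore empty in the model, and all types satisfy the new clause $\{\exists R^-\}\to\bot$. So the assumption holds in every pass, and the last pass gives the first claim. The others follow from the definitions of $\rk$ and $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
The domain is countable. The witnesses $(\emptyset,i)$ make it infinite and occupy every height.

\emph{Each label $\ell(w)$ satisfies $H_{h(w)}$.} For individuals and witnesses this holds by definition. Suppose it holds for $w$, and let $\exists R\in\ell(w)$. Then $\{\exists R\}\to\bot$ is not in $H$. Since the procedure has stopped, $\{\exists R^-\}$ is consistent with $H_m$. So $\ell(wR)$ satisfies $H_m$.

\emph{Labels are types.} For concept names this is the definition of $A^\U$. If $\exists S\in\ell(w)$, then $(w,wS)\in S^\U$. Conversely, let $(u,v)\in S^\U$, so that $(u,v)$ is an $R$-link with $R\subs^*S$. Each of the three forms of link has $\exists R\in\ell(u)$, and the clause $\{\exists R\}\to\exists S$ gives $\exists S\in\ell(u)$.

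\emph{$\U$ satisfies $\T$ and $\A$.} The concept inclusions hold because all types satisfy $H$. The role inclusions hold because $\subs^*$ is transitive. Concept assertions hold because $s(a)\subseteq\ell(a)$, and role assertions are links.

\emph{$\U$ satisfies $\D$.} Let $X\dsubs A\in\D$, and let $w$ be a lowest instance of $X$. Its label shows that $\rk(X)$ is finite. The witness $(\tau(X),\rk(X))$ is an instance of $X$, so $h(w)\leq\rk(X)$. Hence $X$ is inconsistent with $H_j$ for all $j<h(w)$, which means that $X\dsubs A\in\E_{h(w)}$. As $\ell(w)$ satisfies $H_{h(w)}$, we get $A\in\ell(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
In a ranked model of $\KB$, each $a$ is an instance of $s(a)$. By Lemma~\ref{lem:lower} its height is at least $\rk(s(a))$, which is thus finite. Conversely, if all these ranks are finite, Lemma~\ref{lem:model} gives the model $\OI_\U\in\mathfrak{O}^\KB$, which attains all the bounds. So $h_\KB(a)=\rk(s(a))$, and a member of $\mathfrak{O}^\KB$ is minimal iff it too attains them all.
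\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subs}]
Since $\rk(\emptyset)=0$, we can form $\U$ for the empty ABox. Its witnesses and Lemma~\ref{lem:lower} show that the types at height $i$ in $\OI$ are exactly the sets satisfying $H_i$. So $X$ has an instance in $\OI$ iff $\rk(X)<\infty$. In that case $\tau(X)$ is the least type of a lowest instance, and $\cl_m(X)$ is the least type of any instance. This gives items 1--3 and the `if' direction of item~4. Finally, if $\rk(\{\exists R\})<\infty$, some witness $w$ has $\exists R\in\ell(w)$. The pair $(w,wR)$ is a link for $R$ and for no other role, so it lies in $S^\U$ only if $R\subs^*S$.
\end{proof}

\section{Proofs of Section~\ref{sec:qa}: Query Answering under RC}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
The two parts share no term, so we treat them separately.

The detached part mentions no individual, so it holds in a minimal model iff it holds in $\OI$. A match in $\OI$ sends each $y$ to an instance of $s(y)$, so $\qd$ is realisable by Lemma~\ref{lem:lower}. Conversely, if $\qd$ is realisable, Lemma~\ref{lem:model} applied to $\qd$ as an ABox gives a summand of $\OI$ in which it has a match.

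Suppose that $\qa(\mathbf{a})$ holds in all minimal models, and take a match in $\OI_\U$. Each variable of $\qa(\mathbf{a})$ is joined to an individual of $\N_\A$ by a path of at most $k$ atoms. Roles do not connect different summands, and a link either joins two individuals of $\N_\A$ or changes a word by its last letter. So the match lies in $\U_k$.

Conversely, let $\I$ be a minimal model. By Proposition~\ref{prop:unique} and Lemma~\ref{lem:lower},
\begin{enumerate}
\item[(i)] $\ell(a)\subseteq\tp(a^\I)$ for every $a\in\N_\A$;
\item[(ii)] each label $\ell(wR)$ is included in every type of $\I$ that contains $\exists R^-$.
\end{enumerate}
We define a map $\mu$ from $\U_k$ to $\I$, with $\ell(w)\subseteq\tp(\mu(w))$, by induction on the length of $w$. Put $\mu(a)=a^\I$, using (i). If $wR$ is in $\U_k$, then $\exists R\in\ell(w)\subseteq\tp(\mu(w))$. Let $\mu(wR)$ be any $R$-successor of $\mu(w)$; its type includes $\ell(wR)$ by (ii). The map $\mu$ preserves individuals and concept names, and sends $R$-links into $R^\I$. As $\I$ satisfies the role inclusions, $\mu$ is a homomorphism. So it turns a match in $\U_k$ into a match in $\I$.
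\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rew}]
It suffices to treat one CQ. If $\qd$ is not realisable, take the empty union. Otherwise, by Proposition~\ref{prop:match}, we must express that $\qa$ has a match in $\U_k$.

Write $P^-(x,y)$ for $P(y,x)$, and $(\exists R)(x)$ for $\exists y.R(x,y)$. Then $B(a)$ holds in the database iff $B\in s(a)$. Since closure is monotone, $B\in\ell(x)$ is expressed over $\DB(\A,h_\KB)$ by
\[
\lambda_B(x)\;=\;\bigvee_{i\leq m}\ \bigvee_{X\,:\,B\in\cl_i(X)}\Big(\mathit{rank}_i(x)\wedge\bigwedge_{B'\in X}B'(x)\Big).
\]

A \emph{shape} $\sigma$ assigns to each term $z$ of $\qa$ a word $\sigma(z)$ of at most $k$ roles, which is empty for answer variables and individuals. Given $\sigma$, let the variables range over $\N_\A$, and let each term $z$ stand for the word $z\sigma(z)$. By Definition~\ref{def:U}, these words form a match in $\U_k$ iff the following conditions hold.
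\begin{enumerate}
\item[(C1)] Each word is an object. For non-empty $\sigma(z)=R_1\cdots R_j$, this means $\lambda_{\exists R_1}(z)$, and $\exists R_{p+1}\in\cl_m(\{\exists R_p^-\})$ for $1\leq p<j$.
\item[(C2)] Each atom $A(z)$ holds. This means $\lambda_A(z)$ if $\sigma(z)$ is empty, and $A\in\cl_m(\{\exists R^-\})$ if $\sigma(z)$ ends in $R$.
\item[(C3)] Each atom $P(z,z')$ holds. This means $\bigvee_{R\subs^*P}R(z,z')$ if $\sigma(z)$ and $\sigma(z')$ are both empty. It means $z=z'$ if $\sigma(z')=\sigma(z)R$ or $\sigma(z)=\sigma(z')R^-$ for some $R\subs^*P$. In all other cases it is false.
\end{enumerate}
The tests on $\cl_m$ do not involve $\A$, so we replace them by their truth values. Let $\psi_\sigma$ be the conjunction of the resulting formulas. Then $\bigvee_\sigma\psi_\sigma$, with the non-answer variables of $\qa$ existentially quantified, defines the answers. It is positive existential, and putting it in disjunctive normal form gives $q'$.

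Since $h_\KB(a)=\rk(s(a))$, we obtain $q''$ by replacing each atom $\mathit{rank}_i(x)$ with
\[
\bigvee_{X\,:\,\rk(X)=i}\Big(\bigwedge_{B\in X}B(x)\wedge\bigwedge_{B\notin X}\neg B(x)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
We use Proposition~\ref{prop:match} and its proof. As $\U$ is a model of $\tuple{\T,\A^*}$, every certain answer to $\qa$ has a match in $\U$, and this match lies in $\U_k$. For the converse it suffices to check (i) and (ii) for an arbitrary classical model $\I$ of $\tuple{\T,\A^*}$. Each step of the forward chaining from $s(a)$ to $\ell(a)$ either applies a clause of $\T$ or adds a concept name asserted of $a$ in $\A^*$. This gives (i). Since $\E_m=\E_{m+1}$, the bodies of the DIs in $\E_m$ are inconsistent with $H_m$, so none is included in $\ell(wR)$. Thus $\ell(wR)$ is derived from $\exists R^-$ by clauses of $\T$ alone, which gives (ii).
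\end{proof}

\section{Proofs of Section~\ref{sec:cx}: Computational Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The relation $\subs^*$, the sets $H_i$, and any given value of $\cl_i$, $\rk$ or $\tau$ are computable in polynomial time. So satisfiability and subsumption are in $\mathsf{P}$ by Propositions~\ref{prop:unique} and~\ref{prop:subs}. The $\mathsf{AC}^0$ bound follows by evaluating the query $q''$ of Theorem~\ref{thm:rew}.

For the remaining upper bounds we apply Proposition~\ref{prop:match}. Choose a CQ of the union and test whether its detached part is realisable. Then choose, for each quantified variable of its anchored part, an individual and a word of at most $k$ roles. Conditions (C1)--(C3) can be checked in polynomial time, by testing $B\in\tau(s(a))$ in place of $\lambda_B(a)$. This proves membership in $\mathsf{NP}$. With $r$ role names there are at most $|\N_\A|(2r+1)^k$ choices for each of at most $k$ variables. For fixed $k$ we can try them all in polynomial time. Instance checking is the case $k=0$, after a satisfiability test.

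For hardness, let $\T=\D=\emptyset$ and $\A=\{\rass{a_i}{a_j}{P}\mid 1\leq i,j\leq 3,\ i\neq j\}$. Given a connected graph $G$ with at least one edge, let $q$ have a variable for each vertex and an atom $P(u,v)$ for each edge. Make one vertex the answer variable, so that $q=\qa$. If $G$ is $3$-colourable, permuting the colours gives a match of $q(a_1)$ in $\A$, so $a_1$ is an answer. If $a_1$ is an answer, then $G$ maps homomorphically to the undirected graph underlying $\U_k$. That graph is a triangle with trees attached, so it is $3$-colourable, and hence so is $G$.
\end{proof}

\end{document}
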